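# Near-Optimal Flexibility Designs for Robust Inventory Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simchi-Levi, Wang and Wei computed the least inventory that protects a $K$-chain flexibility design against symmetric capacity and demand uncertainty. We optimize over the design as well. There are $M$ plants and $N$ products. Capacity uncertainty is symmetric, and demand uncertainty is symmetric within each of a fixed number of product families. For arbitrary holding costs, a randomized polynomial-time algorithm finds a design with $O(L+N+M\log 2N)$ links, together with an inventory allocation that costs no more than the best allocation under any design with $L$ links. For a single family, we extend the $K$-chain formula to a closed form that describes the best design with $K\ge M/N$ plants per product, up to a constant factor in $K$. Finally, suppose that the design must be fixed before the uncertainty sets are known. For $\max\{M,N\}\le L\le MN$ and $0\le\varepsilon\le1$, we prove that $\Theta(L\log(2\min\{1/\varepsilon,MN/L\}))$ links are necessary and sufficient to stay within a factor $1+\varepsilon$ of the total inventory of every $L$-link design.

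**Keywords:** process flexibility, inventory, plant disruption, robust optimization, sparse designs

## 1 Introduction

A manufacturer that fears the loss of a plant can stock finished goods, or it can qualify other plants to make the same products. The two investments interact: the network determines how much stock is needed, and the placement of stock determines which network is best.

Simchi-Levi, Wang and Wei (2015), cited below as SWW, modeled this interaction as a two-stage robust optimization problem with a given network. Their main analytical result, Proposition 1, is a formula for the optimal inventory of a $K$-chain. It assumes equally many plants and products, equal holding costs, and symmetric uncertainty. We ask two questions that the formula leaves open. (i) How little inventory suffices when the network can also be chosen? (ii) How many more links are needed if the network is chosen before the risks are known?

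### 1.1 Chains and General Designs

In a $K$-chain, plant $i$ makes products $i,\dots,i+K-1$, cyclically. Rotational symmetry makes it optimal to stock all products equally, which reduces the inventory problem to one variable.

A general design has no such symmetry. It may give many plants to some products and cover the others with stock. To compete with all designs, we must therefore find, in every design and under every allocation, a set of products that has both few plants and little inventory. This is the main technical problem of the paper.

### 1.2 Overview and Summary of Results

All results assume symmetric capacity uncertainty, and demand uncertainty that is symmetric within each of $q$ product families. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$. The *degree* of a design is the largest number of plants linked to one product.

**Joint Design and Inventory Optimization.** In §4, we give a randomized algorithm that runs in polynomial time for fixed $q$. With $O(L+N+M\log 2N)$ links, it matches or beats the optimal inventory cost over all $L$-link designs. Holding costs are arbitrary.

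**Total Inventory Levels.** In §5.1, for $q=1$, we replace the term $t+K-1$ in the SWW formula by an explicit function $\psi_K(t)$. The resulting formula describes the best design of degree $K\ge M/N$, up to a constant factor in $K$. In the running example of SWW, it gives inventory of order $\sqrt N$ at constant degree, where chains need order $N$.

**Freedom of Inventory Placements.** In §5.2, we construct one design with $O(KN+M)$ links that supports every allocation supported by any design of degree $K$, once the allocation is sorted within families. The design does not depend on the uncertainty sets.

**Designing Before the Risks Are Known.** In §5.3, we show that a constant factor no longer suffices against all designs with $L\ge\max\{M,N\}$ links. A logarithmic factor is necessary and sufficient, and we determine its order for every inventory tolerance $\varepsilon\in[0,1]$.

### 1.3 Related Literature

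Sparse flexibility originates with Jordan and Graves (1995). Chou et al. (2011) and Chen et al. (2015, 2019) use expanders to approach the sales of full flexibility. Li et al. (2026) obtain the sharp leading constant in the required degree for bounded demands, using random regular graphs. These results have no inventory decision, and their benchmark is full flexibility.

Simchi-Levi and Wei (2015) compare designs under all symmetric uncertainty sets at once. They show that the long chain is superior to every design with two plants per product. Mehmanchi et al. (2021) extend this approach to disruptions. Inventory enters with SWW, whose journal version also solves the problem for a given design by constraint generation. We know of no earlier guarantee in this model against the best joint choice of design and inventory.

Several of our tools are classical. Without inventory, Lemma 2 is a disperser bound in the style of Kővári et al. (1954) and Radhakrishnan and Ta-Shma (2000). What is new is that it prescribes the size of the bottleneck in each family and controls arbitrary weights on it with no loss. Its proof uses a form of dependent random choice (Fox and Sudakov 2011) and linear grouping (Fernandez de la Vega and Lueker 1981). Lemma 3 is a first-moment argument in the manner of Pinsker (1973). The lower bound in §5.3 uses the degree counting familiar from universal graphs (Chung and Graham 1983).

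## 2 Model

There are $M\ge2$ plants and $N$ products. A design $\mathcal F$ is a set of plant–product links. For a product set $A$, let $P_{\mathcal F}(A)$ be the set of plants linked to some product in $A$. We write $z(A)=\sum_{j\in A}z_j$ and $\lambda(x)=-\ln(1-x)$.

### 2.1 Shortage Function

The firm first chooses inventories $s\ge0$. It then observes capacities $c$ and demands $d$, and produces along the links of $\mathcal F$. Let $\Pi(\mathcal F,s,c,d)$ be the least possible total unmet demand.

**Lemma 1** (SWW, Lemma 2). $\Pi(\mathcal F,s,c,d)=\max_A\{d(A)-s(A)-c(P_{\mathcal F}(A))\}$.

### 2.2 Robust Optimization Model and Uncertainty Sets

An *instance* consists of nonempty compact sets $\mathcal U_c\subset\mathbb R_+^M$ and $\mathcal U_d\subset\mathbb R_+^N$, and a shortage allowance $\delta\ge0$. An allocation $s\ge0$ is *feasible* for $\mathcal F$ if $\Pi\le\delta$ on $\mathcal U_c\times\mathcal U_d$. Let $I(\mathcal F)$ be the least total inventory of a feasible allocation. This is the value of Problem-WM in SWW.

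The products are divided into $q$ families of consecutive indices. All instances below satisfy the following condition.

**Assumption 1.** $\mathcal U_c$ is invariant under permutations of the plants, and $\mathcal U_d$ is invariant under permutations of the products within each family.

SWW's Proposition 1 has $q=1$. Their numerical study of high and low variability products has $q=2$.

Put $C(r)=\min_{c\in\mathcal U_c}\sum_{i\le r}c_i$ and $D(A)=\max_{d\in\mathcal U_d}d(A)$. Then $C$ is nondecreasing, and $D(A)$ depends only on how many products $A$ has in each family. By Lemma 1, $s\ge0$ is feasible exactly when
$$s(A)\ge D(A)-C(|P_{\mathcal F}(A)|)-\delta\quad\text{for all }A\neq\emptyset.\tag{1}$$

Call $s$ *sorted* if it is nondecreasing within each family. Any feasible pair $(\mathcal F,s)$ can be relabeled within families so that $s$ is sorted.

## 3 Bottlenecks and Block Designs

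A product set $A$ is a *$b$-bottleneck* of $\mathcal F$ if $|P_{\mathcal F}(A)|\le M-b$. Unless stated otherwise,
$$1\le b<M,\qquad y=b/M,\qquad \kappa=5000q^2.$$
Given $s$, write $z'\preceq z$ if the nonnegative vectors $z'$ and $z$ have the same sum on each family and $s\cdot z'\le s\cdot z$. Proofs of the lemmas and propositions are in Appendix A.

### 3.1 Unavoidable Bottlenecks

The key lemma converts a fractional set of products into an actual bottleneck that holds no more inventory.

**Lemma 2.** *Let $\mathcal F$ be a design in which product $j$ has $k_j$ plants, and let $s\in\mathbb R^N$. Let $z\in[0,1]^N$ have an integer sum on each family. Suppose that its support is partitioned into sets $O,Z,T$ such that*

(a) $\sum_{j\in O}k_j\le (M-b)/4$;

(b) $z_j<1$ *and* $\kappa k_j\le(1-z_j)(M-b)$ *for* $j\in Z\cup T$;

(c) $\kappa\sum_{j\in Z}k_j\lambda(z_j)\le M\ln(1/y)$;

(d) $z_j\le(1-y)^{\kappa k_j}$ *for* $j\in T$.

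*Then $\mathcal F$ has a $b$-bottleneck $A$ with $\mathbf 1_A\preceq z$.*

### 3.2 Block Designs

Cut each family into consecutive blocks. Within a family, successive sizes must satisfy $n_i\le n_{i+1}\le2n_i\le n_{i+2}$.

A family of size $n$ has such a partition with first block size in $[u,2u)$, for any integer $1\le u\le n$. Take sizes $u,2u,4u,\dots$ while they fit. Add a remainder below $u$ to the first block, and insert any other remainder as a new block in order of size. This gives at most $2+\log_2(n/u)$ blocks.

Let $J_1,\dots,J_m$ be all the blocks, with sizes $n_i$. Given integers $g_i\ge M/n_i$, the *block design* $\mathcal G$ has two layers of links at each block.

- *Cyclic layer.* The $r$th product of $J_i$ is linked to plants $3g_i(r-1)+1,\dots,3g_ir$, modulo $M$.
- *Random layer.* Each product of $J_i$ gets $80qg_i$ half-links. The same total number is divided as evenly as possible among the plants. The two sides are matched uniformly at random, independently across blocks.

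Repeated links are merged. A product of $J_i$ thus has at most $83qg_i$ plants.

**Definition 1.** For a product set $A$, put $x_i=|A\cap J_i|/n_i$. Block $i$ is *crowded* if $x_i>(1-y)^{g_i}$. The set $A$ is *$b$-admissible* if
$$(1-x_i)(M-b)\ge g_i\quad\text{whenever }x_i>0,\tag{2}$$
$$\sum_{i\text{ crowded}}g_in_i\lambda(x_i)\le M\ln(1/y).\tag{3}$$
It is *weakly $b$-admissible* if (2) holds and (3) holds with its right side doubled. A block design is *good* if, for every $b$, all its $b$-bottlenecks are $b$-admissible.

**Lemma 3.** *A block design is good with probability at least $1-2M^{-3}$.*

### 3.3 Comparison with an Arbitrary Design

Assign a link budget $L_i>0$ to each block. Let $L_i^+$ be the total budget of $J_i$ and its adjacent blocks in the same family, and set
$$g_i=\lceil (M+60\kappa L_i^+)/n_i\rceil.\tag{4}$$
The block design then satisfies
$$|\mathcal G|\le83q\Big(N+mM+180\kappa\sum_iL_i\Big).\tag{5}$$

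**Lemma 4.** *Suppose that $\mathcal F$ has at most $L_i$ links at each $J_i$, and that $s$ is sorted and feasible for $\mathcal F$. Suppose also that the first block $J$ of each family satisfies one of the following:*

(i) *$s$ is constant on $J$;*

(ii) *each product of $J$ has at most $M/(40q|J|)$ plants in $\mathcal F$.*

*Then, with $g_i$ given by (4), every weakly $b$-admissible set $A$ satisfies*
$$s(A)\ge D(A)-C(M-b)-\delta.\tag{6}$$
*In particular, $s$ is feasible for every good block design with these parameters.*

## 4 Computational Algorithm

Let $h_j\ge0$ be the holding cost of product $j$. For $1\le L\le MN$, let $\mathrm{OPT}(L)$ be the minimum of $h\cdot s$ over all feasible pairs $(\mathcal F,s)$ with $|\mathcal F|\le L$. The input consists of $h$, $\delta$, $L$, the values of $C$, and the at most $(N+1)^q$ values of $D$, all rational.

**Proposition 1.** *Under Assumption 1 with fixed $q$, a randomized polynomial-time algorithm returns a design $\mathcal G$ and an allocation $s$ with*
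$$|\mathcal G|=O(L+N+M\log 2N),\qquad h\cdot s\le\mathrm{OPT}(L).$$
*The allocation is feasible for $\mathcal G$ with probability at least $1-2M^{-3}$.*

When $L\ge N+M\log 2N$, the algorithm loses a constant factor in links and nothing in inventory cost. It tries polynomially many ways of dividing the links among blocks, and solves one linear program of polynomial size for each.

## 5 Analysis for General Designs

### 5.1 Total Inventory Required

In this subsection $q=1$, and we write $D(t)$ for $D(A)$ with $|A|=t$. Define $\psi_K(N)=M$ and, for $1\le t<N$,
$$\psi_K(t)=\min\left\{M,\ \left\lceil\max\left\{\frac{KN}{N-t},\ M\min\Big\{\Big(\frac tN\Big)^{1/K},\,1-\Big(1-\frac tN\Big)^{KN/M}\Big\}\right\}\right\rceil\right\}.$$
Let
$$\Phi(K)=N\max\left\{0,\ \max_{1\le t\le N}\frac{D(t)-C(\psi_K(t))-\delta}{t}\right\}.\tag{7}$$

For $M=N$, SWW's Proposition 1 says that the $K$-chain needs exactly the inventory (7), with $\min\{t+K-1,N\}$ in place of $\psi_K(t)$. Let $I^*(K)$ be the minimum of $I(\mathcal F)$ over *all* designs of degree at most $K$.

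**Proposition 2.** *Let both uncertainty sets be symmetric, and let $K\ge M/N$ be an integer. Then*
$$I^*(83K)\le\Phi(K)\qquad\text{and}\qquad\Phi(5000K)\le I^*(K).$$
*Moreover, there is one design of degree at most $83K$ for which the allocation $s_j=\Phi(K)/N$ is feasible in every such instance.*

**Example.** We use the setting of SWW, §4.1. Here $M=N$, capacities are one, and one plant fails, so $C(r)=r-1$ for $r\ge1$. Take $\delta=0$ and
$$\mathcal U_d=\Big\{d:\ \sum_jd_j\le N+\gamma,\ \ \sum_j|d_j-1|\le\beta,\ \ |d_j-1|\le\alpha\ \ \forall j\Big\},$$
where $\alpha=\sqrt3\sigma\in(0,1)$ is fixed, $\gamma=2\sigma\sqrt N$, and $\beta=\alpha N/2+\sigma\sqrt N$. Let $N$ be large. Then
$$D(N)=N+\gamma,\qquad D(t)\le t+\min\{\alpha t,\ N/3,\ \gamma+\alpha(N-t)\}.$$

At $t=\lfloor N/4\rfloor$ we have $D(t)=(1+\alpha)t$. Hence a $K$-chain with $K=o(N)$ needs inventory at least $(\alpha-o(1))N$.

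Now fix $K\ge\max\{12,3/(1-\alpha)\}$. The function $\varphi(x)=\min\{x^{1/K},1-(1-x)^K\}$ is concave and increasing, with $\varphi(0)=0$ and $\varphi(0.3)\ge0.9$. For $t\le N/2$, this gives
$$\psi_K(t)\ge\min\{3t,0.9N\}\ge D(t)+1.$$
For $x\ge1/2$ we have $1-\varphi(x)\le2(1-x)/K$. Thus, for $t>N/2$,
$$D(t)-C(\psi_K(t))\le\gamma+1-(N-t)(1-\alpha)/3\le t(\gamma+1)/N,$$
with equality at $t=N$. Therefore $\Phi(K)=2\sigma\sqrt N+1$. Applying (1) to the set of all products shows that even full flexibility needs this much.

### 5.2 Inventory Freedom

SWW's Proposition 2 describes a range of optimal allocations for a $K$-chain. The next result gives one design that supports the sorted allocations of all designs of degree $K$.

**Proposition 3.** *Fix $M$, the product families, and an integer $K\ge1$. There is a design $\mathcal G$ with $O(KN+M)$ links such that, in every instance satisfying Assumption 1, each sorted allocation that is feasible for some design of degree at most $K$ is feasible for $\mathcal G$.*

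Suppose that products are indexed by nonincreasing holding cost within each family. Sorting an allocation then cannot raise its cost. So the optimal inventory cost of $\mathcal G$ is at most that of every design of degree $K$, and the designer needs only the ranking of the holding costs.

### 5.3 Designing Before the Risks Are Known

Call $\mathcal G$ *$(L,\varepsilon)$-universal* if $I(\mathcal G)\le(1+\varepsilon)I(\mathcal F)$ for every design $\mathcal F$ with at most $L$ links and every instance satisfying Assumption 1.

**Proposition 4.** *Let $L$ be an integer with $\max\{M,N\}\le L\le MN$, let $0\le\varepsilon\le1$, and put $\Lambda=\min\{1/\varepsilon,MN/L\}$, where $1/0=\infty$. For fixed $q$, the least number of links in an $(L,\varepsilon)$-universal design is*
$$\Theta(L\log 2\Lambda).$$

For $M=N$ and constant $K$, matching every design of degree $K$ takes $O(N)$ links. Matching every design of *average* degree $K$ takes $\Theta(N\log N)$. The difference arises because a competitor can concentrate its links on some products and stock the rest, and the best concentration depends on the number of failures.

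## 6 Conclusion

Under Assumption 1, the inventory of the best sparse design can be matched with a controlled increase in links. The increase is a constant factor under a degree limit $K\ge M/N$. Under a link budget with unknown risks, a logarithmic factor is necessary and sufficient.

The results have three limitations. The constants are large and have not been optimized, so we do not identify an exactly optimal design. We do not know whether the term $M\log 2N$ in Proposition 1 can be removed. Asymmetric capacity uncertainty is not covered.

## References

Chen, X., T. Ma, J. Zhang, Y. Zhou. 2019. Optimal design of process flexibility for general production systems. *Operations Research* 67.

Chen, X., J. Zhang, Y. Zhou. 2015. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research* 63.

Chou, M. C., G. A. Chua, C.-P. Teo, H. Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Operations Research* 59.

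Chung, F. R. K., R. L. Graham. 1983. On universal graphs for spanning trees. *Journal of the London Mathematical Society* 27.

Fernandez de la Vega, W., G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1.

Fox, J., B. Sudakov. 2011. Dependent random choice. *Random Structures & Algorithms* 38.

Jordan, W. C., S. C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* 41.

Kővári, T., V. T. Sós, P. Turán. 1954. On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3.

Li, W., X. Niu, Y. Wei, J. Xu. 2026. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Mehmanchi, E., H. Bidkhori, O. A. Prokopyev. 2021. Analysis of process flexibility designs under disruptions. *IISE Transactions* 53.

Pinsker, M. S. 1973. On the complexity of a concentrator. *7th International Teletraffic Congress*.

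Radhakrishnan, J., A. Ta-Shma. 2000. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics* 13.

Simchi-Levi, D., H. Wang, Y. Wei. 2015. Increasing supply chain robustness through process flexibility and inventory. Version of January 1, 2015, whose numbering is used here. Journal version: *Production and Operations Management* 27 (2018), 1476–1491.

Simchi-Levi, D., Y. Wei. 2015. Worst-case analysis of process flexibility designs. *Operations Research* 63, 166–185.

# Appendix

## A Theoretical Proofs

### A.1 Proof of Lemma 2

We call $s_j$ the *weight* of $j$ and $z_j$ its *mass*. We first prove two auxiliary lemmas. The first shows that mass lost at random can be replaced without raising the total weight. It applies to any finite weighted set divided into at most $q$ families.

**Lemma 5.** *Let $z\ge0$ and $\rho_j\in[0,1]$. Let $\xi_j\in[0,1]$ be random variables with $\mathbb E\xi_j\le\eta\rho_j$. With probability at least $1-12q\eta$, there is $z'\preceq z$ with $z'_j\le(1+\rho_j)(1-\xi_j)z_j$ for all $j$.*

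*Proof.* By a union bound, it suffices to treat one family. Put $w_j=\rho_jz_j$ and $W=\sum_jw_j$. Adding a constant to all weights does not affect $\preceq$. After subtracting a $w$-weighted median, we can write $w=w^-+w^+$, where both vectors are nonnegative with sum $W/2$, $w^-$ is supported on $\{s_j\le0\}$, and $w^+$ on $\{s_j\ge0\}$. Put $V=\sum_j|s_j|w_j$.

By Markov's inequality, with probability at least $1-12\eta$,
$$\sum_j\xi_jz_j\le W/8\qquad\text{and}\qquad\sum_j|s_j|\xi_jz_j\le V/4.$$
(If $W$ or $V$ is zero, the corresponding sum vanishes almost surely.) Assume both inequalities.

For $\theta\in[1/2,1]$, let $v^\theta=z+w^--\theta w^+$ and $z^\theta_j=(1-\xi_j)v_j^\theta$. Then $0\le v_j^\theta\le(1+\rho_j)z_j\le2z_j$, and
$$s\cdot z^\theta\le s\cdot v^\theta+2\sum_j|s_j|\xi_jz_j\le(s\cdot z-V/2)+V/2=s\cdot z.$$
The sum of $z^1$ is at most $\sum_jz_j$. The sum of $z^{1/2}$ is at least $\sum_jz_j+W/4-2W/8=\sum_jz_j$. By continuity, some $z^\theta$ has the required sum. ∎

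**Lemma 6.** *Let $R$ be a set of plants and $z$ a nonnegative vector on products. Suppose that for each $B\subseteq R$ of size $r<b$ there is a random plant of $R\setminus B$ that is linked to each $j$ in the support of $z$ with probability at most $p_{jr}\le1/(13q)$. Then there are $b$ plants in $R$ and a vector $u\preceq z$ that vanishes on all products linked to them, with*
$$u_j\le z_j\exp\Big(13q\sum_{r=0}^{b-1}p_{jr}\Big).$$

*Proof.* Add plants to $B$ one at a time. At step $r$, apply Lemma 5 on the support of the current vector. Let $\xi_j$ indicate that the random plant is linked to $j$, and take $\eta=1/(13q)$ and $\rho_j=13qp_{jr}$. The success probability is positive, so some plant works. The support never grows, and coordinate $j$ grows by a factor of at most $1+13qp_{jr}$. ∎

*Proof of Lemma 2.* It suffices to find $b$ plants and a vector $u\in[0,1]^N$ with $u\preceq z$ that vanishes on all products linked to those plants. Indeed, if $u$ has sum $t$ on a family, the $t$ lightest products in its support there have total weight at most the corresponding part of $s\cdot u$. These products form $A$.

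Set $u=z$ on $O$. We construct $u$ separately on $Z$ and on $T$.

**Case 1: $y\ge1/64$.** Here $\ln(1/y)\le5(1-y)$, so (c) gives $\sum_Zk_jz_j\le5(M-b)/\kappa$. Consider the polytope of vectors $u\in[0,1]^Z$ that have the same family sums as $z|_Z$ and satisfy $\sum_Zk_ju_j=\sum_Zk_jz_j$. Choose a vertex minimizing $s\cdot u$. It satisfies $u\preceq z|_Z$ and has at most $q+1$ fractional coordinates. By (b), its support has at most $(q+6)(M-b)/\kappa\le(M-b)/4$ links.

Let $R$ consist of the plants linked neither to this support nor to $O$. Then $|R|\ge M-(M-b)/2$, so $|R|-r\ge(M-r)/2$ for $r<b$. Apply Lemma 6 to $z|_T$ with uniformly random plants and $p_{jr}=2k_j/(M-r)\le2/\kappa$. Since $\sum_{r<b}1/(M-r)\le\lambda(y)$, we obtain $u_j\le z_j(1-y)^{-26qk_j}\le1$ on $T$, by (d).

**Case 2: $y<1/64$.**

*Step 1: grouping.* Call $j\in Z$ *small* if $z_j<1/4$, and *large* otherwise. In each family with small products, designate the lightest one as the *anchor*. Order the other small products by nondecreasing weight and cut them into consecutive groups $\Gamma_1,\dots,\Gamma_r$. Close a group as soon as its mass reaches $1/4$. All groups then have mass below $1/2$, and all but the last have mass at least $1/4$.

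Set $u$ at the anchor equal to its own mass plus the mass of $\Gamma_1$, if that group exists. This is at most $3/4$. Represent the remaining mass by disjoint *items*:

- each large $j$ gives the item $\{j\}$, with mass $z_j$, weight $s_j$, and $\rho=1-z_j$;
- each $l<r$ gives the item $\Gamma_l$, with mass $z(\Gamma_{l+1})$, weight $\max_{j\in\Gamma_l}s_j$, and $\rho=1$.

This preserves the mass of each family and does not increase the total weight.

*Step 2: sampling.* Let $R$ be the set of plants linked neither to $O$ nor to an anchor. By (a) and (b), $|R|\ge M/2$. Draw $i^*$ uniformly from $R$. Independently, form $Y_0$ by including each $j\in Z$ independently with probability $1-(1-z_j)^{40q}$. Let $Y$ consist of the products of $Y_0$ that are not linked to $i^*$.

Let $\pi$ be the conditional distribution of $i^*$ given $Y$. No plant in the support of $\pi$ is linked to $Y$, to $O$, or to an anchor. Steps 3–5 each give an event, determined by $Y$, of probability at least $3/4$. Put $\eta=1/(48q)$.

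*Step 3: placing the mass of $Z$.* Call an item *dead* if it is disjoint from $Y$. A product $j\in Z$ is linked to $i^*$ with probability at most $2k_j/M\le2(1-z_j)/\kappa$. So the item of a large $j$ is dead with probability at most
$$(1-z_j)\big(2/\kappa+(3/4)^{40q-1}\big)\le\eta(1-z_j).$$

For a group item $\Gamma_l$, Markov's inequality shows that, with probability at least $1-4/\kappa$, its products not linked to $i^*$ have $z$-mass at least $1/8$. So it is dead with probability at most $4/\kappa+e^{-5q}\le\eta$.

Apply Lemma 5 to the items, with $\xi$ indicating death. With probability at least $3/4$, we obtain new masses that vanish on dead items. They are at most $1$, because $(2-z_j)z_j\le1$ and group items have mass below $1/2$. Put the mass of each remaining item on one of its products in $Y$. Together with the anchors, this defines $u\preceq z|_Z$ with $u\le1$.

*Step 4: $\pi$ is spread out.* Let $\mu$ be the law of $Y_0$, let $\nu_i$ be the law of $Y$ given $i^*=i$, and let $U$ be uniform on $R$. By independence, $\nu_i$ is $\mu$ conditioned on avoiding the products linked to $i$. Hence its relative entropy is
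$$\mathrm{KL}(\nu_i\|\mu)=40q\sum_{j\in Z\text{ linked to }i}\lambda(z_j).$$
The mutual information of $i^*$ and $Y$ equals $\mathbb E\,\mathrm{KL}(\pi\|U)$. It is at most the average of $\mathrm{KL}(\nu_i\|\mu)$, the difference being the relative entropy of the law of $Y$ with respect to $\mu$. By (c),
$$\mathbb E\,\mathrm{KL}(\pi\|U)\le\frac{80q}{\kappa}\ln\frac1y\le\frac1{16}\ln\frac1y.$$
So $\mathrm{KL}(\pi\|U)<\frac14\ln(1/y)$ with probability at least $3/4$.

On this event, every set $B$ of at most $b$ plants has $\pi(B)<1/2$. Otherwise, as $U(B)\le2y$, the data processing inequality would give
$$\mathrm{KL}(\pi\|U)\ge\frac12\ln\frac1{2y}-\ln2=\frac12\ln\frac1{8y}\ge\frac14\ln\frac1y.$$

*Step 5: preparing the mass of $T$.* For $j\in T$, let $\pi_j$ be the $\pi$-probability of the plants linked to $j$. Then $\mathbb E\pi_j\le2k_j/M$. Define
$$\ell_j=26qb\pi_j,\qquad\tau_j=\frac{\kappa yk_j}{2},\qquad\rho_j=\min\{1,\tau_j\},\qquad\xi_j=\min\Big\{1,\frac{\ell_j}{\max\{1,\tau_j\}}\Big\}.$$
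Since $\mathbb E\ell_j\le52qyk_j\le\eta\tau_j$, we have $\mathbb E\xi_j\le\eta\rho_j$. By Lemma 5, with probability at least $3/4$ there is $z'\preceq z|_T$ with $z'_j\le(1+\rho_j)(1-\xi_j)z_j$.

*Step 6: choosing the plants.* Fix $Y$ for which all three events hold. If $z'_j>0$, then $\ell_j<\max\{1,\tau_j\}\le b$ by (b), so $2\pi_j\le1/(13q)$.

Apply Lemma 6 to $z'$ and the support of $\pi$, drawing from $\pi$ conditioned on the plants not yet chosen. By Step 4 we may take $p_{jr}=2\pi_j$. We obtain $b$ plants and $u\preceq z'$ with
$$u_j\le(1+\rho_j)(1-\xi_j)e^{\ell_j}z_j.$$
Consider $j$ with $z'_j>0$. If $\tau_j\le1$, then $\xi_j=\ell_j$, so $(1-\xi_j)e^{\ell_j}\le1$. If $\tau_j>1$, then $e^{\ell_j}\le e^{\tau_j}$. In both cases $1+\rho_j\le e^{\tau_j}$. Therefore $u_j\le e^{\kappa yk_j}z_j\le1$ by (d).

None of the $b$ plants is linked to the support of $u$ on $O$, $Z$ or $T$. ∎

### A.2 Proof of Lemma 3

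Suppose that $A$ has no link to a set $B$ of $b$ plants.

*Condition (2).* Let $x_i>0$. The cyclic layer gives $M-b\ge3g_i$. It also links every plant to at least $\lfloor3g_in_i/M\rfloor\ge2g_in_i/M$ distinct products of $J_i$. Hence $1-x_i\ge2g_i/M$, which gives (2) when $y\le1/2$.

When $y>1/2$, counting the cyclic links at $B$ gives $3g_in_i(1-x_i)\ge2g_in_iy$. So $1-x_i\ge1/3$, and (2) follows again. In particular, $x_i<1$.

*Condition (3).* Fix $B$ and a subset of $J_i$ of density $x\in(0,1)$. Let $H=80qg_in_i$, and let $y'$ be the fraction of the $H$ plant half-links that belong to $B$. The plants' shares differ by a factor of at most two, so $y'\ge y/(2-y)$. It follows that $y'\ge y/2$ and $1-y'\le\sqrt{1-y}$.

The probability that the random layer has no link between the two sets is at most
$$\min\{(1-x)^{y'H},(1-y')^{xH}\}\le\exp\Big(-\frac H2\max\{y\lambda(x),x\lambda(y)\}\Big).$$
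If both $x$ and $y$ exceed $3/4$, then $x+y'>1$ and the probability is zero. Otherwise, use $\lambda(v)\le2v$ for $v\le3/4$. In either case, the probability is at most $e^{-20qE_i}$, where $E_i=g_in_i\lambda(x)\lambda(y)$.

We also use the entropy bound
$$\ln\binom n{xn}\le n\big(x\ln(1/x)+(1-x)\lambda(x)\big)\le2n\ln(1/x)\lambda(x).$$
A crowded block has $\ln(1/x_i)<g_i\lambda(y)$, so $\binom{n_i}{x_in_i}\le e^{2E_i}$. If (3) fails, then also $\binom Mb\le\exp(2\sum_{i\text{ crowded}}E_i)$.

Consequently, a fixed $B$ and fixed subsets of the crowded blocks that violate (3) are unlinked with probability at most
$$\binom Mb^{-5q}\prod_{i\text{ crowded}}\binom{n_i}{x_in_i}^{-5q}.$$
Summing over all choices bounds the failure probability by
$$\sum_{b=1}^{M-1}\binom Mb^{-4}\prod_i\Big(1+\sum_{a=1}^{n_i-1}\binom{n_i}a^{1-5q}\Big)\le M^{-3}\exp\Big(\sum_{i:\,n_i\ge2}n_i^{2-5q}\Big).$$
Each family has at most two blocks with size in any interval $[2^r,2^{r+1})$. The last sum is therefore at most $2q/(2^{5q-2}-1)\le2/7$, and the bound is below $2M^{-3}$. ∎

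### A.3 Proof of Lemma 4

Let $A$ be weakly $b$-admissible, with densities $x_i$. Let $k_j$ be the number of plants of product $j$ in $\mathcal F$. We construct a vector to which Lemma 2 applies.

First, $x_i\le2(1-y)$ for every block. This is clear for a block that is not crowded. For a crowded block, $g_in_i\ge M$ and the doubled form of (3) give $1-x_i\ge y^2$.

*Step 1: the vector.* For block $i$, let $l=l(i)$ be a block of largest density among $i$ and its adjacent blocks in the same family. Put $X_i=x_l$ and $Q_i=1-X_i$, which is positive by (2). For $j\in J_i$, define
$$\theta_j=\frac{k_jn_i}{L_i},\qquad z_j=(1-Q_i^{10})\Big(1-\frac{\theta_jQ_i}6\Big)^+.$$
Let $f(X)=\min\{3X,(2+X)/3\}$. The average of $\theta_j$ on $J_i$ is at most one, so
$$z(J_i)/n_i\ge(1-Q_i^{10})(1-Q_i/6)\ge f(X_i).\tag{8}$$
For $X_i\ge1/4$, the last inequality follows from $Q_i^{10}\le Q_i/6$. For $X_i\le1/4$, it follows from $1-Q_i^{10}\ge3.7X_i$, which holds by concavity.

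There is one exception. If $J_i$ is a first block for which (i) fails, let $z$ on $J_i$ be the indicator of its first $\lceil f(X_i)n_i\rceil$ products, and put these products in $O$. The bound $z(J_i)\ge f(X_i)n_i$ still holds.

For every other block $i$, put the support of $z$ on $J_i$ in $Z$ if $l(i)$ is crowded, and in $T$ otherwise.

*Step 2: conditions (a)–(d).* If an exceptional block has $X_i>0$, then $X_in_i\ge1/2$. It therefore contributes at most $5X_in_i\le10(1-y)n_i$ products to $O$. By (ii), they have at most $(M-b)/(4q)$ links. This proves (a).

For $j\in J_i\cap(Z\cup T)$, equation (4) and $n_l\le2n_i$ give
$$\theta_jg_l\ge30\kappa k_j.\tag{9}$$
We have $z_j<1$ and $x_l>0$. By (2),
$$(1-z_j)(M-b)\ge\theta_jQ_i(M-b)/6\ge\theta_jg_l/6\ge\kappa k_j.$$
This proves (b).

Since $\lambda(z_j)\le10\lambda(x_l)$,
$$\kappa\sum_{j\in Z}k_j\lambda(z_j)\le10\kappa\sum_{l\text{ crowded}}L_l^+\lambda(x_l)\le\frac16\sum_{l\text{ crowded}}g_ln_l\lambda(x_l)\le M\ln\frac1y.$$
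This proves (c).

For (d), we claim that $z_j\le X_i^{\theta_j/30}$. If $X_i\ge1/100$, then $\ln(1/X_i)\le5Q_i$, and the claim follows from $z_j\le e^{-\theta_jQ_i/6}$. If $X_i<1/100$, then $z_j\le10X_i\le\sqrt{X_i}$, while $z_j>0$ forces $\theta_j<15$. This proves the claim. For $j\in T$ we have $X_i\le(1-y)^{g_l}$, so (9) gives (d).

*Step 3: prefix sums.* Fix a family. We show that each prefix sum of $z$ in this family is at least the corresponding prefix sum of $\mathbf 1_A$. The only possible exceptions are prefixes that end before the last product of a first block on which $s$ is constant.

Every whole block has $z(J_i)\ge x_in_i$, because $f(X)\ge X$. The claim is also immediate within an exceptional first block.

Now let the prefix end in a later block $J_i$, and put $X=\max\{x_{i-1},x_i\}$. Then $X\le\min\{X_{i-1},X_i\}$. Within $J_i$, the prefix sum of $z$ falls behind that of $\mathbf 1_A$ by at most
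$$\min\{x_in_i,\ n_i-z(J_i)\}\le n_i\min\{X,1-f(X)\}.$$
The preceding block has a surplus of at least
$$n_{i-1}(f(X)-X)\ge2n_{i-1}\min\{X,1-f(X)\}.$$
This covers the deficit, since $n_i\le2n_{i-1}$.

*Step 4: conclusion.* In each family, remove mass from the end of $z$ until its sum equals that of $\mathbf 1_A$. Call the result $z'$. Conditions (a)–(d) and the prefix inequalities of Step 3 survive.

As $s$ is sorted, summation by parts gives $z'\preceq\mathbf 1_A$. The excepted prefixes have coefficient $s_{j+1}-s_j=0$ in this sum. Lemma 2 now gives a $b$-bottleneck $A'$ of $\mathcal F$ with $\mathbf 1_{A'}\preceq\mathbf 1_A$. Therefore
$$s(A)\ge s(A')\ge D(A')-C(M-b)-\delta=D(A)-C(M-b)-\delta.$$

Finally, let $\mathcal G$ be a good block design. For nonempty $A$, put $b=M-|P_{\mathcal G}(A)|<M$. If $b\ge1$, then $A$ is $b$-admissible and (6) applies. If $b=0$, then (6) follows directly from feasibility for $\mathcal F$. Thus (1) holds for $\mathcal G$. ∎

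### A.4 Proof of Proposition 1

Index each family by nonincreasing holding cost, and partition it with first block size one. Then $m\le q(2+\log_2N)$.

*The algorithm.* Enumerate the budgets $L_i=r_iL/m$, where the $r_i$ are positive integers with sum at most $2m$. There are at most $4^m=N^{O(q)}$ choices. For each choice, define $g_i$ by (4).

Let $\mathcal A_0$ contain all product sets. For $1\le b<M$, let $\mathcal A_b$ contain the sets that satisfy (2) and
$$\sum_{i\text{ crowded}}\left\lfloor\frac{m\,g_in_i\lambda(x_i)}{M\ln(1/y)}\right\rfloor\le m.\tag{10}$$
Every $b$-admissible set is in $\mathcal A_b$, and every member of $\mathcal A_b$ is weakly $b$-admissible.

Minimize $h\cdot s$ over sorted $s\ge0$, subject to (6) for all $0\le b<M$ and $A\in\mathcal A_b$. Keep the cheapest solution over all budgets, and draw the corresponding block design.

*Correctness.* The link bound follows from (5). The allocation is feasible whenever the design is good, so Lemma 3 gives the stated probability.

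Take a pair $(\mathcal F,s^*)$ attaining $\mathrm{OPT}(L)$. Relabeling so that $s^*$ is sorted does not raise its cost. If $\mathcal F$ then has $e_i$ links at $J_i$, the choice $r_i=\lfloor me_i/L\rfloor+1$ is enumerated. Condition (i) of Lemma 4 holds because first blocks are singletons. Hence $s^*$ is feasible for the corresponding linear program.

*Running time.* Each floor in (10) can be computed by comparing powers of rational numbers, with exponents polynomial in $M$ and $N$.

For each $b$, build an acyclic network that processes the blocks in order. A node records the number of blocks processed, the number of products chosen in each family, and the partial sum in (10). An arc chooses a number $a$ of products from the next block, subject to (2) and (10). For $b=0$, these restrictions are omitted. The length of the arc is the sum of the first $a$ entries of $s$ in that block, which is the least inventory of any such choice. Discard unreachable nodes.

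The constraints (6) are then lower bounds on the lengths of all paths from the source to each final node. They hold exactly when there are node potentials that are zero at the source, increase along each arc by at most its length, and meet these lower bounds at the final nodes. For fixed $q$, this is a linear system of polynomial size in $s$ and the potentials. ∎

### A.5 Proof of Proposition 2

*Upper bound.* Take a good block design with one block and $g_1=K$. Its degree is at most $83K$. Let $|A|=t\ge1$ and $|P_{\mathcal G}(A)|=M-b$, and put $x=t/N$.

If $b\ge1$, then (2) gives $t<N$ and $M-b\ge KN/(N-t)$. Moreover, either the block is not crowded and $1-y\ge x^{1/K}$, or (3) gives $y\le(1-x)^{KN/M}$. Thus $|P_{\mathcal G}(A)|\ge\psi_K(t)$, which also holds when $b=0$. By (1), the allocation $s_j=\Phi(K)/N$ is feasible.

*Lower bound.* Let $s$ be feasible for a design $\mathcal F$ of degree at most $K$, and put $K'=5000K$. For each $t$, we find a set $A$ of $t$ products with
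$$|P_{\mathcal F}(A)|\le\psi_{K'}(t)\qquad\text{and}\qquad s(A)\le\frac tN\sum_js_j.$$
Substituting these sets in (1) gives $\sum_js_j\ge\Phi(K')$.

If $\psi_{K'}(t)=M$, take the $t$ lightest products. Otherwise, apply Lemma 2 with $b=M-\psi_{K'}(t)$ and $z_j=x=t/N$ for all $j$. Condition (b) holds because $M-b\ge K'/(1-x)$.

The definition of $\psi_{K'}$ gives $x\le(1-y)^{K'}$ or $y\le(1-x)^{K'N/M}$. In the first case, put all products in $T$, and (d) holds. In the second, put them all in $Z$, and (c) holds. ∎

### A.6 Proof of Proposition 3

If $K>M/(80q)$, use full flexibility, which has $O(KN)$ links.

Otherwise put $u=\lfloor M/(80qK)\rfloor\ge M/(160qK)$. Make each family with fewer than $u$ products a single block. Partition every other family with first block size in $[u,2u)$. Take $L_i=Kn_i$, and let $\mathcal G$ be a good block design with parameters (4).

Every design of degree at most $K$ meets the budgets and condition (ii) of Lemma 4. That lemma gives the claimed feasibility. Since $m\le q+N/u$, we have $mM\le qM+160qKN$, and (5) gives $|\mathcal G|=O(KN+M)$. ∎

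### A.7 Proof of Proposition 4

*Upper bound.* Partition each family of size $n$ using $u=\max\{1,\lfloor\varepsilon n/4\rfloor\}\ge\varepsilon n/8$. Take $L_i=L$ for all blocks, and let $\mathcal G$ be a good block design with parameters (4).

Block $i$ carries at most $\min\{Mn_i,O(L)\}$ links. In each family, the blocks with $n_i\le L/M$ have total size at most $4L/M$, so they carry at most $4L$ links. The other block sizes lie between $\max\{L/M,\varepsilon n/8\}$ and $n$, a ratio of at most $8\Lambda$. There are $O(\log2\Lambda)$ such blocks. Hence $|\mathcal G|=O(L\log2\Lambda)$.

Let $s$ be optimal for a design with at most $L$ links, relabeled so that $s$ is sorted. In each family, raise the inventories in the first block $J$ to their maximum on $J$. This changes nothing if $u=1$. Otherwise $|J|\le\varepsilon n/2$, and the family's inventory grows by a fraction of at most $|J|/(n-|J|)\le\varepsilon$.

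The new allocation is sorted, remains feasible, and satisfies condition (i) of Lemma 4. It is therefore feasible for $\mathcal G$.

*Lower bound.* For $1\le k\le M$, consider the following symmetric instance. Every demand equals $1/N$, capacities are one, at most $k-1$ plants fail, and $\delta=0$.

A product with fewer than $k$ plants can lose all of them, so it needs inventory $1/N$. Every other product keeps a plant, and each surviving plant has enough capacity for all its products. Thus, for any design, $N\cdot I(\mathcal F)$ is the number of products with fewer than $k$ plants.

With $L$ links, one can give $k$ plants to $\min\{N,\lfloor L/k\rfloor\}$ products. Let $N_k$ be the number of products with at least $k$ plants in an $(L,\varepsilon)$-universal design $\mathcal G$. Then
$$N-N_k\le(1+\varepsilon)\big(N-\min\{N,\lfloor L/k\rfloor\}\big).$$

For $k\le L/N$, this gives $N_k=N$. For $L/N<k\le\Lambda L/(4N)$, we have $k\le M\le L$ and $\varepsilon N\le L/(4k)$. Therefore
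$$N_k\ge\lfloor L/k\rfloor-\varepsilon N\ge\frac L{4k}.$$
Summing over $k$,
$$|\mathcal G|=\sum_{k=1}^MN_k\ge N\lfloor L/N\rfloor+\frac L4\sum_{L/N<k\le\Lambda L/(4N)}\frac1k\ge\frac L2+\frac L4\max\Big\{0,\ln\frac\Lambda8\Big\}.$$
This is $\Omega(L\log2\Lambda)$. ∎
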